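# Overload and recovery of flow networks with transient constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed controller of Trip, Scholten and De Persis regulates a flow network if the unknown demand admits an optimal dispatch strictly inside the capacity limits. We study this controller when that condition fails, for finite limits and with storage levels as outputs. For every constant demand, the levels drift at the most balanced rate that the limits permit. If the saturations have integrable tails, as tanh does, then the inputs, the flows and the offsets from this drift converge. After an overload of duration $T$, recovery takes a time between $cT^2$ and $CT^3$, and both exponents are sharp. Recovery is quadratic in nondegenerate networks with at least two nodes, all actuated. With one input and integrable tails it is always superquadratic, and for a uniform overload behind a bottleneck it is asymptotic to an explicit multiple of $T^3$.

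*Keywords:* Control of networks, Saturation, Passivity, Overload, Windup.

## 1 Introduction

A flow network stores material at its nodes and transports it along edges of limited capacity. Trip, Scholten and De Persis [1] regulate the storage levels with saturated integrators. Each integrator has an auxiliary state that suppresses oscillations, and the inputs exchange marginal costs. Their convergence theorem assumes that the unconstrained optimal dispatch can be produced and routed strictly within the limits [1, Assumption 5]. Since the demand is unknown, this cannot be checked in advance. In their district heating example it fails when the larger simulated demand is raised by six percent. What does the closed loop do then, and how long does it need to recover?

Overload is well understood for memoryless feedback. Backpressure and max-weight policies make queues grow at a most balanced or minimum-norm rate [2,3]. Minimum-norm drift also occurs for nonexpansive maps [4] and for primal-dual iterations on infeasible linear programs [5]. These results do not cover the nonlinear integrators of [1]. Saturated integral control of flow networks is studied in [6] for in- and outflows that can be matched. Integrator windup is classical [7], but we know of no sharp recovery times for controllers of the present type.

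### 1.1 Main contributions

We leave the controller unchanged, take the storage levels as outputs, and assume finite limits.

(i) We remove the condition on the demand. The drift is the one known from memoryless policies. For integrable tails, the levels converge to a line and the dispatch to a limit that we characterize (Theorem 1).

(ii) On every network, recovery from an overload of duration $T$ takes between $cT^2$ and $CT^3$ (Theorem 2). The limits themselves permit recovery in time $O(T)$.

(iii) The exponent depends on the actuation. It is 2 for nondegenerate, fully actuated networks with at least two nodes (Theorem 3). With one input and integrable tails it exceeds 2 (Theorem 4). In that case a uniform overload behind a bottleneck gives exponent 3, with an explicit constant (Theorem 5).

Our storage function is that of [1], centred on a moving point. Rescaling at high energy is borrowed from queueing theory [8] and oscillator chains [9], where slow dissipation is also known to occur [10].

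### 1.2 Outline

Section 2 recalls the model and Section 3 treats arbitrary demands. Sections 4 and 5 concern recovery. Section 6 gives two case studies and Section 7 concludes.

### 1.3 Notation

The Euclidean norm is $|\cdot|$. For node vectors, $\langle x,x'\rangle=x^\top T_xx'$ and $\|x\|^2=\langle x,x\rangle$. The indicator vector of $S$ is $\mathbb 1_S$. A subscript $J$ selects entries or columns. The positive constants $c,C$ may change from line to line. They may depend on the fixed data, including the initial state, but not on $t$ or $T$.

## 2 Flow networks in closed loop

Consider a graph with $n$ nodes, $m$ edges and incidence matrix $B$. The first $p$ nodes have an input, and $E=[I_p\ \ 0]^\top$. The cost of the input $u$ is $\frac12u^\top Qu+r^\top u$, with $Q=\operatorname{diag}(q_i)>0$. Let $x$ be the deviation of the levels from their setpoints.

We call both edges and inputs *channels*. The variables of [1] are stacked as $w=(\lambda,u)$ for flows and inputs, $\zeta=(\mu,\theta)$ for integrators, and $\eta=(\xi,\phi)$ for auxiliary states. The closed loop of [1, Theorem 1] is then

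$$
\begin{aligned}
T_x\dot x&=Aw-d,\qquad w=F(\zeta),\\
T_\zeta\dot\zeta&=-A^\top x-(w-\eta),\\
T_\eta\dot\eta&=w-\eta-P(\eta+\hat r).
\end{aligned}\tag{1}
$$

Here $d$ is the demand, $A=[-B\ \ E]$, $P=\operatorname{diag}(0,QLQ)$ and $\hat r=(0,Q^{-1}r)$. The matrix $L$ is the communication Laplacian, and the $T_\star$ are positive diagonal matrices. The next two assumptions hold throughout.

**Assumption 1 (Topology).** The physical graph is connected and $p\ge1$. The communication graph is balanced and strongly connected.

**Assumption 2 (Saturations).** Each $F_k(\zeta_k)$ is continuously differentiable and strictly increasing, with bounded range $(w_k^-,w_k^+)$.

Some results also need the following condition, which holds for tanh but not for arctan.

**Assumption 3 (Integrable tails).** The integrals $\int_0^\infty(w_k^+-F_k)$ and $\int_{-\infty}^0(F_k-w_k^-)$ are finite.

Let $\mathcal B=\prod_k[w_k^-,w_k^+]$. Its normal cone $N(w)$ consists of the $\nu$ with $\nu_k\ge0$ if $w_k=w_k^+$, $\nu_k\le0$ if $w_k=w_k^-$, and $\nu_k=0$ otherwise.

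We use four elementary facts.

- **(F1)** $A^\top$ is injective, and $\mathbb 1^\top Aw=\mathbb 1^\top u$.
- **(F2)** $\ker P=\ker P^\top=\{w:u\in\operatorname{im}Q^{-1}\mathbb 1\}$. If $\Pi$ is the orthogonal projection onto the complement of this kernel, then $P=\Pi P\Pi$ and $\eta^\top P\eta\ge c|\Pi\eta|^2$.
- **(F3)** Large sublevel sets of $\eta^\top T_\eta\eta$ are forward invariant under every demand. Along a solution, $|x|\le C(1+t)$ and $|\zeta|\le C(1+t)^2$.
- **(F4)** Under every demand, $T_\mu\mu+T_\xi\xi$ stays in one coset of $\operatorname{im}B^\top$.

**Definition 1 (Demands).** A demand is *serviceable* if $d\in A\mathcal B$, and an *overload* otherwise. It is *attainable* if $d=A\bar w$ for an interior point $\bar w=(\bar\lambda,\bar u)$ of $\mathcal B$ with $Q\bar u+r\in\operatorname{im}\mathbb 1$.

For an attainable demand, every solution converges to an equilibrium with $x=0$, $u=\bar u$ and $\eta=w$ [1, Theorem 1].

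## 3 Stability analysis for arbitrary demand

Let $v$ be the point of least norm $\|\cdot\|$ in the polytope $\mathcal R=T_x^{-1}(A\mathcal B-d)$ of possible rates. Thus $v=0$ exactly when $d$ is serviceable. Set

$$\mathcal W=\{w\in\mathcal B:Aw=d+T_xv\}.$$

The following is a form of a classical property of lexicographically optimal flows [11,12].

**Lemma 1 (Most balanced rate).** We have $-A^\top v\in N(w)$ for all $w\in\mathcal W$. Moreover, $v$ minimizes $\sum_iT_{x_i}\Phi(v_i)$ over $\mathcal R$ for every convex $\Phi:\mathbb R\to\mathbb R$ with a minimum at zero.

**Proof.** The first claim is the optimality condition for $v$. Choose a nondecreasing selection $\Phi'$ of subgradients with $\Phi'(0)=0$. The entries of $A^\top v$ have the form $v_i-v_j$ or $v_i$. Each entry of $A^\top\Phi'(v)$ therefore vanishes or has the sign of the corresponding entry of $A^\top v$. Hence $-A^\top\Phi'(v)\in N(w)$, which proves optimality. ∎

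To identify the limiting dispatch, define $\Gamma(w)=(I+P)^{-1}P(w+\hat r)$. This vector depends only on $u$, and its edge entries vanish.

**Lemma 2 (Limit dispatch).** The variational inequality

$$w^*\in\mathcal W,\qquad \Gamma(w^*)^\top(w-w^*)\ge0\quad\text{for all }w\in\mathcal W\tag{2}$$

has a nonempty solution set of the form $\mathcal W^*=\{w\in\mathcal W:u=u^*\}$. For each $w^*\in\mathcal W^*$ there is a $z^*$ such that

$$\nu(t):=-A^\top(z^*+tv)-\Gamma(w^*)\in N(w^*)\quad\text{for all large }t.\tag{3}$$

**Proof.** A solution exists by Brouwer's theorem, since $\Gamma$ is continuous and $\mathcal W$ is compact and convex. For two points $w,w'$, put $h=(I+P)^{-1}(w-w')$. Then

$$(\Gamma(w)-\Gamma(w'))^\top(w-w')=|Ph|^2+h^\top Ph.\tag{4}$$

Two solutions thus differ by an element of $\ker P$. Their total inputs agree, so their inputs agree by (F2). Conversely, every point of $\mathcal W$ with this input solves (2).

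Linear programming duality gives a $z^*$ with $-A^\top z^*-\Gamma(w^*)\in N(w^*)$. Lemma 1 then gives (3). ∎

For such a pair, let $\tilde x=x-z^*-tv$, $\tilde w=w-w^*$ and $\tilde\eta=\eta-w^*+\Gamma(w^*)$. System (1) becomes

$$T_x\dot{\tilde x}=A\tilde w,\quad T_\zeta\dot\zeta=-A^\top\tilde x-(\tilde w-\tilde\eta)+\nu,\quad T_\eta\dot{\tilde\eta}=\tilde w-\tilde\eta-P\tilde\eta.\tag{5}$$

**Lemma 3 (Dissipation).** The function

$$V=\tfrac12\|\tilde x\|^2+\sum_kT_{\zeta_k}\int_0^{\zeta_k}(F_k-w_k^*)+\tfrac12\tilde\eta^\top T_\eta\tilde\eta$$

satisfies, whenever $\nu(t)\in N(w^*)$,

$$\dot V=-\mathcal D-\sum_k|\nu_k\tilde w_k|,\qquad \mathcal D=|\tilde w-\tilde\eta|^2+\tilde\eta^\top P\tilde\eta.\tag{6}$$

**Proof.** Differentiating along (5) gives $\dot V=-\mathcal D+\nu^\top\tilde w$. Each $\nu_k\tilde w_k$ is nonpositive. ∎

**Theorem 1 (Arbitrary demand).** For every constant demand and every solution of (1), $x(t)/t\to v$. Under Assumption 3, moreover,

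$$w(t)\to w^*,\qquad x(t)-tv\to z^*$$

for a pair satisfying (2) and (3). In particular, $u(t)\to u^*$.

**Proof.** Each integral in $V$ is bounded below by $-C-o(|\zeta_k|)$. Since $V$ is eventually nonincreasing, (F3) gives $\|\tilde x\|^2=o(t^2)$. This proves the first claim.

Now let Assumption 3 hold. The integrals in $V$ are then bounded below. Hence $\tilde x$ is bounded, and both terms of $\dot V$ in (6) are integrable.

*Inputs.* If $[A^\top v]_k\ne0$, then $\zeta_k$ tends to $+\infty$ or $-\infty$, and $w_k$ converges. For the other channels $\dot\zeta_k$ is bounded. So $w$ is uniformly continuous, and Barbalat's lemma gives $\mathcal D\to0$.

Thus $\dot\eta\to0$, and $w(t+s)-w(t)\to0$ uniformly for bounded $s$. Since $\tilde x$ is bounded, this forces $A\tilde w\to0$. Together with $\Pi\tilde w\to0$, it gives $u\to u^*$. All limit points of $w$ therefore lie in $\mathcal W^*$.

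*Flows.* Choose $w^*$ in the relative interior of $\mathcal W^*$, and let $J$ be the channels at which it is strictly within the limits. The other entries are constant on $\mathcal W^*$. The integrals in $V$ indexed by $J$ are coercive, so $\zeta_J$ is bounded.

Two limit points $\lambda',\lambda''$ of the flow thus differ by some $\gamma\in\ker B$ supported in $J$. Since $\xi-\lambda\to0$, (F4) gives

$$\sum_{k:\gamma_k\ne0}\gamma_k\Big[T_{\mu_k}\big(F_k^{-1}(\lambda_k')-F_k^{-1}(\lambda_k'')\big)+T_{\xi_k}\gamma_k\Big]=0.$$

Every term is positive, so $\gamma=0$. Hence $w$ converges. From now on $w^*$ is its limit.

*Levels.* Let $z^*$ be the limit of the time averages of $x(t)-tv$ over $[0,t_j]$, for some sequence $t_j\to\infty$. If $[A^\top v]_k=0$, then $T_{\zeta_k}\zeta_k(t_j)/t_j\to\nu_k$. The variable $\zeta_k$ is bounded if $w_k^*$ is interior, and tends to $\pm\infty$ if $w_k^*=w_k^\pm$. So (3) holds for these entries, and for the others it follows from Lemma 1.

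Consequently $V$, centred at this pair, converges. Its other terms converge too, so $\|\tilde x\|$ has a limit. It remains to show that this limit is zero.

Put $\psi=\int_0^t\tilde x$. Adding the last two equations of (5) and integrating gives

$$-A^\top\psi=T_\zeta\zeta+T_\eta\tilde\eta+P\int_0^t\tilde\eta-\int_0^t\nu+\text{const}.$$

Integration by parts then yields

$$\int_0^{t_j}\|\tilde x\|^2=\langle\psi,\tilde x\rangle(t_j)+\int_0^{t_j}\tilde w^\top\Big(T_\zeta\zeta+T_\eta\tilde\eta+\text{const}+P\int_0^t\tilde\eta-\int_0^t\nu\Big)dt.$$

Each term on the right is at most $o(t_j)$:

- $\psi(t_j)=o(t_j)$ by the choice of $z^*$.
- $\tilde w\to0$ and $\limsup\tilde w_k\zeta_k\le0$.
- $\Pi\tilde\eta$ and $\Pi\tilde w$ lie in $L^2$. The term with $P$ is thus at most $C\sqrt t\,|\Pi\tilde w|$, whose integral is $o(t_j)$.
- For large $t$, the last term is at most $Ct\sum_k|\nu_k\tilde w_k|$, and this sum is integrable.

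Hence $\tilde x\to0$. ∎

**Remark 1 (Optimal rationing).** Any control within the limits produces a trajectory $x'(t)\in x(0)+t\mathcal R$. Let $\Phi$ be convex and Lipschitz, with a minimum at zero. Lemma 1, applied to $\Phi(t\,\cdot)$, shows under Assumption 3 that

$$\sum_iT_{x_i}\Phi(x_i(t))\le\sum_iT_{x_i}\Phi(x_i'(t))+C\quad\text{for all }t\ge0.$$

Even a controller that knows $d$ gains at most a constant.

**Remark 2 (Congestion).** For symmetric $L$, (2) says that $u^*$ minimizes the disagreement $(Qu+r)^\top(I+LQ^2)^{-1}L(Qu+r)$ over $\mathcal W$. It need not minimize the cost. For example, take three inputs with $Q=I$ and $r=0$ that communicate along a path with unit weights. Suppose that the only active limit holds the first input one unit below its optimal value. The other two then take over $4/11$ and $7/11$ of the shortfall, whereas the cheapest split is equal.

## 4 Recovery after an overload

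Fix an initial state, an overload $d^\circ$ and an attainable demand $d$. Apply $d^\circ$ on $[0,T]$ and $d$ afterwards.

**Problem 1 (Recovery time).** For a sufficiently small fixed $\delta>0$, determine the growth in $T$ of

$$t_{\rm rec}(T)=\inf\{t\ge0:\ |x(s)|+|u(s)-\bar u|\le\delta\text{ for all }s\ge T+t\}.$$

Since $\mathcal R$ contains a neighbourhood of zero for the demand $d$, a suitable control within the limits recovers in time $O(T)$.

### 4.1 Behaviour at high energy

Let $\mathcal X$ be a forward invariant set that contains the initial state and is defined by a sublevel set from (F3) and the coset from (F4). By [1, Theorem 1] and the argument for flows in Theorem 1, it contains exactly one equilibrium for $d$. Let $\bar w$ be the value of $w$ there.

From now on, $V$ is centred at $w^*=\bar w$ and $z^*=0$, and normalized to vanish at this equilibrium. Under the demand $d$ we have, on $\mathcal X$,

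$$\dot V=-\mathcal D,\qquad \mathcal D\le C,\qquad c(|x|^2+|\zeta|)-C\le V\le C(|x|^2+|\zeta|+1).\tag{7}$$

Theorem 1 and (F3) give, for large $T$,

$$cT^2\le V(T)\le CT^2.\tag{8}$$

**Lemma 4 (Recovery and storage).** For small $\delta$, $V(T+t_{\rm rec})\le C$. Conversely, from any fixed sublevel set of $V$ in $\mathcal X$, recovery takes a bounded time.

**Proof.** The equilibrium is globally asymptotically stable in $\mathcal X$, so it attracts compact sets uniformly. This proves the second claim.

For the first, consider the unit interval starting at $T+t_{\rm rec}$. There $x$, $\theta$ and $\dot\mu$ are bounded. By (F4), $T_\mu\mu=B^\top\psi_0+O(1)$ on this interval, for a constant vector $\psi_0\perp\mathbb 1$. Therefore

$$\psi_0^\top T_x\dot x=-(B^\top\psi_0)^\top(\lambda-\bar\lambda)+\psi_0^\top E(u-\bar u)\le-(c-\delta)|\psi_0|+C.$$

The integral of the left side is at least $-C\delta|\psi_0|$. For small $\delta$ this bounds $\psi_0$, and hence $V$. ∎

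**Lemma 5 (Limit motion).** Suppose that solutions in $\mathcal X$ under the demand $d$, indexed by $j$, satisfy $V(0)=\rho_j^2\to\infty$ and $\int_0^{2j\rho_j}\mathcal D\le\rho_j/j$. Write $t=\rho_j(j+\tau)$. Along a subsequence, $(x/\rho_j,\zeta/\rho_j^2)$ converges locally uniformly to a bounded function $(X,Z)$ of $\tau\in\mathbb R$, and $w$ converges weakly to $W=(\Lambda,U)$. Almost everywhere,

$$
\begin{gathered}
T_xX'=A(W-\bar w),\qquad T_\zeta Z'=-A^\top X,\qquad W\in\mathcal B,\\
W_k=w_k^\pm\ \text{ where }\pm Z_k>0,\qquad U=\bar u+\sigma Q^{-1}\mathbb 1,
\end{gathered}\tag{9}
$$

for a scalar function $\sigma$. Moreover, $X\not\equiv0$.

**Proof.** On the given intervals, $\rho_j^2-\rho_j\le V\le\rho_j^2$. By (7) and (1), the rescaled functions are bounded and uniformly Lipschitz. Subsequential limits therefore exist, and they satisfy $|X|^2+|Z|\ge c$. The formula for $U$ follows from $\int|\Pi\tilde w|^2d\tau\le C/j$. The other relations follow by passing to the limit in (1).

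Suppose $X\equiv0$. Summing the node equations gives $\sigma=0$. Then $U=\bar u$ is interior, so $Z_\theta=0$, and $B(\Lambda-\bar\lambda)=0$. By (F4), $T_\mu Z_\mu\in\operatorname{im}B^\top$, so $(T_\mu Z_\mu)^\top(\Lambda-\bar\lambda)=0$. Each nonzero entry of $Z_\mu$ contributes positively to this product. Thus $Z=0$, a contradiction. ∎

The next lemma is the key step. It shows that the limit motion cannot turn without a transversal crossing of zero.

**Lemma 6 (Transversal crossing).** In Lemma 5 there are $k$ and $\tau$ with $Z_k(\tau)=0$ and $Z_k'(\tau)\ne0$.

**Proof.** Suppose not. Fix any time and translate it to $\tau=0$. Let $K=\{k:Z_k(0)=0\}$. Let $\mathcal F$ be the face of $\mathcal B$ obtained by fixing each other entry at the limit selected by the sign of $Z_k(0)$. Near zero, $W\in\mathcal F$ almost everywhere.

Choose $W^0\in\mathcal F$ so that $a=T_x^{-1}A(W^0-\bar w)$ has least norm. Put $Y=X-X(0)$. Minimality gives $\langle Y',a\rangle\ge\|a\|^2$, and hence

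$$\tau\langle Y,a\rangle\ge\|a\|^2\tau^2.\tag{10}$$

For $k\in K$ we have $Z_k'(0)=0$, so $T_{\zeta_k}Z_k'=-[A^\top Y]_k$. Define

$$G=\sum_{k\in K}T_{\zeta_k}\max\{(w_k^+-W_k^0)Z_k,\ (w_k^--W_k^0)Z_k\}\ge0.$$

This function is Lipschitz and $G(0)=0$. Almost everywhere, $G'=-Y^\top A(W-W^0)$. Thus $(\frac12\|Y\|^2+G)'=\langle Y,a\rangle$, which gives

$$\tfrac12\|Y(\tau)\|^2\le\|a\|\,\Big|\int_0^\tau\|Y\|\Big|.$$

Integrating this differential inequality gives $\|Y\|\le\|a\||\tau|$. Together with (10), it follows that $\|Y-\tau a\|^2\le0$.

So $X$ is affine near every time, and hence on $\mathbb R$. Being bounded, it is constant. Boundedness of $Z$ then gives $A^\top X=0$, so $X=0$. This contradicts Lemma 5. ∎

### 4.2 Bounds on the recovery time

**Theorem 2 (Between quadratic and cubic).** For all large $T$,

$$cT^2\le t_{\rm rec}(T)\le CT^3.$$

More generally, recovery from any state in $\mathcal X$ takes at most $C(1+V^{3/2})$.

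**Proof.** The lower bound follows from $\mathcal D\le C$, (8) and Lemma 4. For the upper bound, we claim that there is a $j_0$ such that every solution in $\mathcal X$ under the demand $d$ satisfies

$$V(0)\ge j_0\quad\Longrightarrow\quad V\big(2j_0\sqrt{V(0)}\big)\le V(0)-1/j_0.\tag{11}$$

Otherwise there is a sequence as in Lemma 5 with $\int_0^{2j\rho_j}\mathcal D\le1/j$. The derivatives of the rescaled $\zeta$ converge locally uniformly, by (1). Lemma 6 therefore provides times $t_j$ with $\zeta_k(t_j)=0$ and $|\dot\zeta_k|\ge c\rho_j$ on $[t_j-1,t_j+1]$.

On $[-1,1]$, the functions $w_k(t_j+\cdot)$ converge to a step between the two limits. The functions $\eta_k(t_j+\cdot)$ are bounded and uniformly Lipschitz, so they cannot converge to that step in $L^2$. This contradicts $\int|w_k-\eta_k|^2\le1/j$ and proves (11).

By (11), at most $j_0V(0)$ intervals, each of length at most $2j_0\sqrt{V(0)}$, bring $V$ below $j_0$. Lemma 4 and (8) complete the proof. ∎

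Communication can speed up recovery, because unequal marginal costs dissipate energy even while the inputs are saturated. Put

$$\kappa^+=\min_i(q_iu_i^++r_i),\qquad \hat u=Q^{-1}(\kappa^+\mathbb 1-r).$$

**Theorem 3 (Full actuation).** Let $p=n\ge2$. Suppose that the minimum $\kappa^+$ is attained at a single node $i$, and that

$$\sum_{l\ne i}(\hat u_l-d_l)+[B\lambda]_i\ne0\tag{12}$$

whenever every entry of $\lambda$ is at one of its limits. Then $cT^2\le t_{\rm rec}(T)\le CT^2$ for all large $T$.

**Proof.** We show that no sequence as in Lemma 5 exists. In (9), the common marginal cost is at most $\kappa^+$. Hence $U_l<u_l^+$ and $Z_{\theta_l}\le0$ for $l\ne i$.

Suppose that $Z_{\theta_i}>0$ on an interval. There $U=\hat u$. For $l\ne i$ the entry $\hat u_l$ is interior, so $Z_{\theta_l}=0$ and $X_l=0$. Summing all node equations gives $T_{x_i}X_i'=\mathbb 1^\top(\hat u-\bar u)>0$. Thus $X_i\ne0$ on a subinterval, where every edge at $i$ has $Z_k'\ne0$ and is saturated almost everywhere. Summing the node equations over $l\ne i$ now contradicts (12).

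Therefore $Z_\theta\le0$. The bounded function $g=\mathbb 1^\top T_xT_\theta Z_\theta$ satisfies $g''=-\sigma\mathbb 1^\top Q^{-1}\mathbb 1$. Where $g<0$, some input is at its lower limit, so $\sigma<0$. On $\{g=0\}$ we have $g''=0$ almost everywhere. Hence $g$ is convex and bounded on $\mathbb R$, so it is constant. It follows that $\sigma=0$, $Z_\theta=0$ and $X=0$, contradicting Lemma 5.

Consequently, for some $j_0$, (11) holds with the larger decrement $\sqrt{V(0)}/j_0$. The time needed to bring $V$ below $j_0$ is then at most $2j_0^2V(0)$. Apply (8), Lemma 4 and the lower bound of Theorem 2. ∎

## 5 Networks with a single input

In this section $p=1$, so $P=0$ and $\mathcal D=|w-\eta|^2$.

### 5.1 Recovery is never quadratic

**Theorem 4 (Superquadratic recovery).** Let $p=1$, let Assumption 3 hold, and put $\varepsilon_j=1/(2^{j+1}-1)$. Then $t_{\rm rec}(T)\ge cT^{2+\varepsilon_m}$ for all large $T$.

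**Proof.** For a set $J$ of $j$ channels, consider their controller equations together with

$$T_x\dot x=A_Jw_J-b+e(t).$$

We claim the following. For fixed $b$, and fixed bounds on $|\eta_J|$ and $\int|e|$, every solution on an interval of length at most $H$, where $H\ge1$, satisfies

$$\int|w_J-\eta_J|^2\le CH^{1-\varepsilon_j}.\tag{13}$$

Here $C$ does not depend on the initial values of $x$ and $\zeta_J$. The case $j=0$ is trivial, and we argue by induction.

For $\ell\ge1$, call a state *small* if $|[A^\top x]_k|\le C_1\ell$ and $|\zeta_k|\le C_2\ell^2$ for all $k\in J$. On a window of length $\ell$, $x$ changes by at most $C\ell$. Choose first $C_1$ and then $C_2$ large.

*Windows starting at a state that is not small.* Some channel $k$ then satisfies either $|\dot\zeta_k|\ge1$ throughout the window or $|\zeta_k|\ge\ell$ throughout. By Assumption 3, the window splits into at most two intervals, on each of which $w_k$ is within a bounded $L^1$ distance of one of its limits.

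On each interval, $\int|w_k-\eta_k|^2\le C$, because $T_{\eta_k}\dot\eta_k=w_k-\eta_k$. Absorb the limit value into $b$ and the remainder into $e$. The induction hypothesis for $J\setminus\{k\}$ gives

$$\int_{\rm window}|w_J-\eta_J|^2\le C\ell^{1-\varepsilon_{j-1}}.\tag{14}$$

*After a small state.* Reset the time to zero. Form the function of Lemma 3 for $A_J$ and $b$, and call it $V_J$. Since $\Gamma=0$, we may take any $w^*\in\mathcal W$, and take for $z^*$ the point of $\ker A_J^\top$ nearest to $x(0)$. Then (3) holds for all $t\ge0$, and

$$V_J(0)\le C\ell^2,\qquad V_J\ge\tfrac12\|\tilde x\|^2-C,\qquad \dot V_J\le-|w_J-\eta_J|^2+\tilde x^\top e.$$

Hence $|\tilde x|\le C\ell$, and the entire remaining dissipation is at most $C\ell^2$.

Use consecutive windows until one starts at a small state. The total dissipation is at most $C(H\ell^{-\varepsilon_{j-1}}+\ell^2)$. The choice $\ell=H^{1/(2+\varepsilon_{j-1})}$ proves (13), since $\varepsilon_j=\varepsilon_{j-1}/(2+\varepsilon_{j-1})$.

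Finally, take all $m+1$ channels, and $\ell=cT$ with $c$ small. By (F1), (7) and (8), the state is not small while $V\ge V(T)/2$. By (14), halving $V$ requires at least $cT^{1+\varepsilon_m}$ windows. Lemma 4 gives the result. ∎

### 5.2 The cubic law

For a nonempty set $S$ of nodes, let $M_S=\sum_{i\in S}T_{x_i}$. The fastest rates at which $S$ can fill and drain under the demand $d$ are

$$\alpha^\uparrow(S)=\max_{w\in\mathcal B}\frac{\mathbb 1_S^\top(Aw-d)}{M_S},\qquad \alpha^\downarrow(S)=\max_{w\in\mathcal B}\frac{\mathbb 1_S^\top(d-Aw)}{M_S}.$$

Both are positive, because $d$ is attainable.

**Definition 2 (Bottleneck).** A set $S$ lies *behind a bottleneck* if it is the unique minimizer of both $\alpha^\uparrow$ and $\alpha^\downarrow$.

**Remark 3 (Bottlenecks occur on every graph).** For $d=A(w^++w^-)/2$, both rates equal the total half-width of the channels crossing into $S$, divided by $M_S$. Different sets have different crossing channels, so the minimizer is unique for almost all limits. It remains unique for nearby demands.

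**Theorem 5 (Cubic recovery).** Let $p=1$, let Assumption 3 hold, and let $S$ lie behind a bottleneck, with rates $\alpha^\uparrow,\alpha^\downarrow$. For the overload $d^\circ=d+\kappa T_x\mathbb 1_S$ with $\kappa>\alpha^\uparrow$,

$$\lim_{T\to\infty}\frac{t_{\rm rec}(T)}{T^3}=\frac{2M_S}{3\Delta}\Big(\frac1{\alpha^\uparrow}+\frac1{\alpha^\downarrow}\Big)\big(\kappa(\kappa-\alpha^\uparrow)\big)^{3/2},$$

where $\Delta>0$ is given by (17) below.

**Proof.** We show that $S$ swings as a rigid body and loses a fixed amount of energy per cycle. Let $K=\{k:[A^\top\mathbb 1_S]_k\ne0\}$ be the crossing channels, and let $J$ be the others.

*Step 1: two balanced configurations.* By the Gale–Hoffman theorem [13], $b\in A\mathcal B$ if and only if, for every node set $S'$, the sum $\mathbb 1_{S'}^\top b$ lies between the extreme values of $\mathbb 1_{S'}^\top Aw$ on $\mathcal B$.

By Definition 2, $b=d+\alpha^\uparrow T_x\mathbb 1_S$ satisfies these inequalities, and among nonempty sets only the upper one for $S$ is tight. So $b$ is in the relative interior of a facet with normal $\mathbb 1_S$. Hence $\ker A_J^\top=\operatorname{im}\mathbb 1_S$, and there is a $w^\uparrow$ with

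$$Aw^\uparrow-d=\alpha^\uparrow T_x\mathbb 1_S.$$

Its entries in $K$ maximize the inflow to $S$, and its entries in $J$ are interior. In the same way we obtain $w^\downarrow$, with the opposite limits on $K$ and $Aw^\downarrow-d=-\alpha^\downarrow T_x\mathbb 1_S$.

*Step 2: internal motion.* Let $\psi=\int_0^tx$. Then $T_\zeta\zeta+T_\eta\eta+A^\top\psi$ is constant. Decompose $\psi=y\mathbb 1_S+\psi_\perp$, orthogonally for $\langle\cdot,\cdot\rangle$, and put $\chi=(\psi_\perp,\dot\psi_\perp,\eta_J)$.

For $s\in\{\uparrow,\downarrow\}$, the state $\chi$ obeys an autonomous system perturbed additively by $e^s=A_K(w_K-w_K^s)$. The function

$$V^s=\tfrac12\|\dot\psi_\perp\|^2+\sum_{k\in J}\Big[T_{\zeta_k}\int_0^{\zeta_k}(F_k-w_k^s)+\tfrac12T_{\eta_k}(\eta_k-w_k^s)^2\Big]$$

is radially unbounded in $\chi$, and

$$\dot V^s=-|w_J-\eta_J|^2+\dot\psi_\perp^\top e^s.\tag{15}$$

Suppose $e^s=0$. On an invariant set with $w_J=\eta_J$, the variables $\eta_J$, $\zeta_J$ and $\psi_\perp$ are constant. The differences between two equilibria satisfy $\delta w_J^\top(T_\zeta\delta\zeta+T_\eta\delta w)_J=0$, so they vanish by monotonicity. By LaSalle's principle there is a unique equilibrium $\chi^s$, and it attracts every solution.

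Replace $w_J^s$ by its value $F_J(\zeta_J^s)$ at $\chi^s$, which leaves $Aw^s$ unchanged, and normalize $V^s(\chi^s)=0$. Then $V^s$ is positive definite, so $\chi^s$ is globally asymptotically stable. In the perturbed system, (15) shows that $\sqrt{V^s}$ increases by at most $C\int|e^s|$.

*Step 3: the overload.* Put $\beta=\kappa-\alpha^\uparrow$. Under $d^\circ$, the point $w^\uparrow$ gives the rate $-\beta\mathbb 1_S$ and satisfies the optimality condition of Lemma 1. Thus $v=-\beta\mathbb 1_S$, and Theorem 1 gives

$$\dot y(T)\sim-\beta T,\qquad y(T)\sim-\beta T^2/2.$$

The entries of $\zeta_K$ grow quadratically, so $e^\uparrow$ is integrable. The equations for $\chi$ are the same under $d^\circ$ as under $d$. By (15), all the states $\chi(T)$ lie in one compact set $\Omega$. Enlarge $\Omega$ to contain neighbourhoods of $\chi^\uparrow$ and $\chi^\downarrow$.

*Step 4: one swing.* Under the demand $d$, suppose that $y=0$, $\chi\in\Omega$ and $|\dot y|=a$ is large. Follow the solution to the next zero of $y$. Take $s={\uparrow}$ if $y<0$ on this swing, and $s={\downarrow}$ otherwise. Put $Y=|y|$.

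As long as $\int|e^s|\le1$, the state $\chi$ stays in a fixed compact set. Then $T_{\zeta_k}\zeta_k=-[A^\top\mathbb 1_S]_k\,y+O(1)$ for $k\in K$. By Assumption 3 there is a bounded, nonincreasing and integrable function $\omega$ with

$$|e^s|\le\omega(Y),\qquad |\ddot Y+\alpha^s|\le\omega(Y).$$

For large $a$, therefore, $Y$ rises to a single maximum and returns to zero within time $Ca$. Integrating along the two monotone parts gives

$$\dot Y^2=a^2-2\alpha^sY+O(1).\tag{16}$$

Where $Y\le a^2/(4\alpha^s)$ the speed is at least $a/2$, so this region contributes at most $C/a$ to $\int|e^s|$. The rest contributes at most $Ca\,\omega(a^2/4\alpha^s)\le C/a$. The bound $\int|e^s|\le1$ thus persists through the whole swing, and in fact $\int|e^s|=O(1/a)$.

It follows that the swing lasts $2a/\alpha^s+o(1)$ and ends with

$$\chi=\chi^s+o(1),\qquad \eta_K=w_K^s+o(1),$$

uniformly as $a\to\infty$. Indeed, the unperturbed system brings $\Omega$ into any given neighbourhood of $\chi^s$ in a fixed time. Gronwall's inequality transfers this to the perturbed system, and (15) keeps $\chi$ close afterwards. The claim for $\eta_K$ follows from its linear equation. In particular, the next swing again starts in $\Omega$.

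The same estimates apply to the incomplete swing that starts at time $T$. Its duration is of order $T$, and it ends with $\dot y^2\sim(\beta^2+\alpha^\uparrow\beta)T^2=\beta\kappa T^2$.

*Step 5: summation.* Consider a swing of type $s$ that follows one of the opposite type $s'$. By (15), the channels in $J$ dissipate $V^s(\chi^{s'})+o(1)$. By its linear filter equation, each $k\in K$ dissipates $\frac12T_{\eta_k}(w_k^\uparrow-w_k^\downarrow)^2+o(1)$. A full cycle therefore lowers $V$ by $\Delta+o(1)$, where

$$\Delta=\sum_{k\in J\cup K}T_{\eta_k}(w_k^\uparrow-w_k^\downarrow)^2+\sum_{k\in J}T_{\zeta_k}(\zeta_k^\uparrow-\zeta_k^\downarrow)(w_k^\uparrow-w_k^\downarrow).\tag{17}$$

At the zeros of $y$ we have $V=\frac12M_Sa^2+O(1)$. Fix a small $\gamma>0$. While $a\ge\gamma T$, the speed after $j$ cycles satisfies

$$a^2=\beta\kappa T^2-2j\Delta/M_S+o(T^2).$$

Summing the durations, the time needed to reach $a=\gamma T$ is

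$$\frac{2M_S}{\Delta}\Big(\frac1{\alpha^\uparrow}+\frac1{\alpha^\downarrow}\Big)\int_{\gamma T}^{\sqrt{\beta\kappa}\,T}a^2\,da+o(T^3).$$

The network has not recovered by then, since $|x|\ge c\gamma T$. By Theorem 2, the remaining time is at most $C\gamma^3T^3+o(T^3)$. Let $T\to\infty$ and then $\gamma\to0$. ∎

## 6 Case studies

### 6.1 District heating system

The ring of [1, Section 7.1] has four producers, $Q=\operatorname{diag}(10,9,7,6)$, $r=0$, inputs in $(0,52)$ and flows in $(0,14)$. Its saturations are scaled hyperbolic tangents.

For a uniform demand $d_0\mathbb 1$ with $d_0>0$, the optimal dispatch requires $\lambda_4-\lambda_2=31d_0/82$. The demand is therefore attainable only for $d_0<1148/31\approx37.03$, although it is serviceable up to $52$. The simulation in [1] uses $30$ and $35$. By Theorem 1, the levels still converge for $d_0\le52$, possibly with an offset. For $d_0>52$, each falls at the asymptotic rate $d_0-52$.

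The minimum $\kappa^+=312$ is attained only at node 4, and $\hat u_1+\hat u_2+\hat u_3\approx110.44$. Since $[B\lambda]_4\in\{0,\pm14\}$ at the limits, (12) holds for both simulated demands. By Theorem 3, recovery to either of them is quadratic after any overload.

### 6.2 A single tank

Take one node, unit gains, $u=\tanh\theta$, $d=0$ and $d^\circ=2$. Then $\alpha^\uparrow=\alpha^\downarrow=1$ and $\Delta=4$, and Theorem 5 gives

$$t_{\rm rec}(T)\sim\tfrac{2\sqrt2}{3}\,T^3.$$

Holding the input near its upper limit would refill the tank in a time close to $T$.

## 7 Conclusions and future directions

With storage levels as outputs and finite limits, the controller of [1] rations every overload at the best possible rate, but its recovery time grows at least quadratically and at most cubically. The cubic law arises because the overload stores an energy of order $T^2$, while each swing lasts a time of order $T$ and dissipates only a bounded amount.

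We have not determined the exact exponent for every network and overload. Outside the conditions of Theorems 3 and 5, only the bounds of Theorems 2 and 4 are established. Nonlinear output functions, and convergence of the flows without integrable tails, also remain open.
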